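# Every Elliptic Ito Chain Is Close to a Diffusion: Approximation Without Regularity of the Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Ito chains whose drift, covariance and noise law are merely measurable functions of the state. The diffusion with the same coefficients may then be ill-posed, or may stay far from the chain as the stepsize $\eta$ tends to zero. We prove that, in every dimension, a different diffusion approximates the chain. It is time-homogeneous, smooth and uniformly elliptic, and its coefficients are local averages of those of the chain with respect to an invariant measure. For bounded drift and elliptic sub-Gaussian noise, the $\mathcal W_2$-distance between the paths is at most a power of $\eta$, from every starting point. For positive recurrent chains we also obtain bounds that hold at all times and contain no mixing constant. As a consequence, we give a necessary and sufficient condition for such chains to converge to a prescribed diffusion.

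## 1 Introduction

Ustimenko & Beznosikov (2024) ask how large a class of homogeneous Markov chains can be studied through diffusions. They consider Ito chains, which we write as

$$X_{k+1}=X_k+\eta\, b(X_k)+\sqrt{\eta^{1+\gamma}}\,\xi_k(X_k). \tag{1}$$

Here $\xi_k(x)$ is centered noise with covariance $a(x)$, and $\gamma\in[0,1]$ interpolates between sampling and stochastic gradient descent. They compare (1) with

$$dZ_t=b(Z_t)\,dt+\sqrt{\eta^\gamma a(Z_t)}\,dW_t, \tag{2}$$

assuming that the drift and the noise are Lipschitz in the state. Many algorithms have no such regularity. ReLU gradients, sign updates and greedy selection of trees all depend discontinuously on the state. For instance, Dombry & Duchamps (2026) replace greedy trees by softmax trees in order to obtain Lipschitz continuity.

Without regularity, (2) is the wrong object. For $d\ge3$ it can have several weak solutions even when $a$ is uniformly elliptic (Nadirashvili, 1997). It can also give the wrong answer when $d=1$. Take $\gamma=0$ and $b=0$. Let $\xi(x)$ be uniform on $[-1,1]$ if the fractional part of $x/\sqrt\eta$ is below $1/2$, and uniform on $[-2,2]$ otherwise. After the first step these fractional parts are independent and uniform, so the chain tends to Brownian motion with variance $5/6$, the arithmetic mean of $a$. The solution of (2) tends to Brownian motion with variance $8/15$, the harmonic mean.

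We show that the coefficients can always be corrected. Let $m$ be an invariant measure of the chain and let $\phi_\rho$ be the density of $\mathcal N(0,\rho^2I)$. Up to a small correction described in Section 3.1, the right coefficients are

$$\bar b=\frac{(bm)*\phi_\rho}{m*\phi_\rho},\qquad \bar a=\frac{(am)*\phi_\rho}{m*\phi_\rho}. \tag{3}$$

### 1.1 Our Contribution and Related Works

- **No regularity, in every dimension.** For $\gamma=0$, one diffusion with $C/\rho$-Lipschitz coefficients approximates the paths of the chain from all starting points, with error $CT^{5/4}\rho^\theta$ on $[0,T]$ (Theorem 2). The resolution $\rho$ can be as small as $\sqrt\eta$. Table 1 lists the structure that earlier results require.

- **All times, without mixing.** From a warm start, the marginals are within $O(\eta^{\theta(1-\gamma)})$ at all times, for every $\gamma<1$ (Theorem 3). Known uniform-in-time comparisons with (2), such as Cheng et al. (2020) and Li & Wang (2022), use a contraction rate or a log-Sobolev constant. With several wells, these deteriorate exponentially in $\eta^{-\gamma}$.

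- **An exact criterion.** The limit of a sequence of chains is determined by the weak limits of $m$, $bm$ and $am$ (Theorem 4). The closest earlier criterion known to us is that of Zhikov & Sirazhudinov (1981), for elliptic operators under a Cordes-type condition. That condition supplies $W^{2,2}$ estimates, which fail for general elliptic coefficients when $d\ge3$.

*Table 1: Structure required of the coefficients.*

| Reference | Structure | Rate |
|---|---|---|
| Stroock & Varadhan (1979) | continuous | none |
| Krylov & Liptser (2002) | continuous off a null set | none |
| Lawler (1982); Papanicolaou & Varadhan (1982) | stationary ergodic | none |
| Armstrong & Smart (2014), for PDEs | finite range of dependence | power |
| Cheng et al. (2020); Ustimenko & Beznosikov (2024) | Lipschitz | power |
| **This paper** | **measurable** | **power** |

Several ingredients come from earlier work. Averaging against an invariant measure is the classical formula of nondivergence homogenization. Formula (3) is also a stationary version of the projection of Gyöngy (1986), as in Legoll & Lelièvre (2010). The weight properties of invariant densities, and energy estimates with such weights, go back to Bauman (1984) and Fabes & Stroock (1984). We transfer regularity from the diffusion to the chain in the manner of Avellaneda & Lin (1989). Passing from a local limit theorem to a coupling on a time grid is standard; see Konakov et al. (2026). The new analytic step is Theorem 1, which replaces the missing $W^{2,2}$ estimate.

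## 2 Problem Setup and Assumptions

Given the past, the law of $\xi_k(X_k)$ depends only on $X_k$. Both this law and $b$ may depend on $\eta\in(0,1]$, so state-dependent errors in the drift and covariance are included.

**Assumption 1.** There are $M\ge1$ and $b_0>0$ such that:

- the drift is Borel, $|b|\le b_0$, and $\kappa:=b_0\eta^{(1-\gamma)/2}\le 1/(2M)$;
- the law of $\xi(x)$ is Borel in $x$, with $\mathbb E\xi(x)=0$ and $\mathbb E e^{|\xi(x)|^2/M}\le M$;
- the noise is elliptic: $\mathbb P(\xi(x)\in A)\ge |A\cap B(0,1/M)|/M$ for all $x$ and Borel $A$.

This covers the Euler scheme with bounded measurable, uniformly elliptic coefficients. It also covers SGLD with any bounded gradient oracle and small stepsize.

Nondegenerate covariance cannot replace the last condition. Take $d=1$, $\gamma=0$, $b=0$, and let $\xi(x)=\pm1$ on $\sqrt\eta\,\mathbb Z$ and $\xi(x)=\pm2$ elsewhere. Arbitrarily close starting points then produce macroscopically different laws, so no Feller process approximates them all.

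**Step units.** Put $\ell=\eta^{(1+\gamma)/2}$ and $Y_k=X_k/\ell$. Let $Q$ be the transition kernel of $Y$, and let $q_x$ be the law of its increment from $x$. The mean $\bar z(x)$ of $q_x$ satisfies $|\bar z|\le\kappa$. Moreover, $q_x\ge M^{-1}\mathrm{Leb}$ on $B(0,\lambda)$, where $\lambda=1/(2M)$.

Let $m$ be a nonzero, locally finite invariant measure, possibly of infinite mass. We use the same letter in either system of units and write $V(x,r)=m(B(x,r))$. Theorem 2 does not assume that $m$ exists.

Positive constants $c,C$ and exponents $\theta\in(0,1]$ depend only on $d$ and $M$, and may change from line to line. Total variation is normalized to be at most one. The letter $G$ denotes an independent standard Gaussian vector. We write $\langle F\rangle_B$ for the Lebesgue average over $B$, and $\langle F\rangle_{B,w}$ for the average with weight $w$.

## 3 Main Results

### 3.1 Renormalized Coefficients

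Fix $1\le r\le1/\kappa$. In step units, define

$$A_r(x,y)=\int_0^1 2(1-s)\int zz^{\mathsf T}\phi_r(y-x-sz)\,q_x(dz)\,ds,$$

$$m_r=m*\phi_r,\qquad \beta_r=\frac{(\bar z m)*\phi_r}{m_r},\qquad \alpha_r(y)=\frac{\int A_r(x,y)\,m(dx)}{m_r(y)}. \tag{4}$$

Let $L=\frac12\alpha_r:\nabla^2+\beta_r\cdot\nabla$, let $P_t$ be its semigroup, and put $\Phi u=u*\phi_r$. These definitions come from Taylor's formula:

$$(Q-I)\Phi u(x)=\int\Big[\phi_r(y-x)\,\bar z(x)\cdot\nabla u(y)+\tfrac12A_r(x,y):\nabla^2u(y)\Big]dy. \tag{5}$$

**Lemma 1.** *Under Assumption 1:*

*(a) $V(x,r)\le Ce^{C|x-y|/r}\,V(y,r/(4d))$ for all $x,y$.*

*(b) $cI\le\alpha_r\le CI$ and $|\beta_r|\le\kappa$. For every $j\ge1$,*
$$|\nabla^j\alpha_r|+\kappa^{-1}|\nabla^j\beta_r|+|\nabla^jm_r|/m_r\le C_jr^{-j}.$$

*(c) The density $m_r$ is invariant for $P_t$.*

In the original units, the *renormalized diffusion* at resolution $\rho=r\ell$ is

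$$dZ_t=\bar b(Z_t)\,dt+\sqrt{\eta^\gamma\bar a(Z_t)}\,dW_t,\qquad \bar b(x)=\tfrac{\ell}{\eta}\beta_r(x/\ell),\quad \bar a(x)=\alpha_r(x/\ell). \tag{6}$$

Its drift is exactly that of (3). Its matrix $\bar a$ differs from that of (3) by $O(\ell/\rho+\kappa^2)$.

### 3.2 Non-Concentration of Energy

In Section 3.3 the error will be bounded in terms of $r\nabla^2P_tf$. Ordinary elliptic estimates only bound this quantity by $C\nabla P_tf$, which gives an error of order one. To gain a small factor, we must rule out concentration of the energy on the small set where the Hessian is large.

Rescale space by $r$ and time by $r^2$. We obtain an operator $L=\frac12\alpha:\nabla^2+\beta\cdot\nabla$ with invariant density $w$, where

$$cI\le\alpha\le CI,\qquad |\nabla\alpha|+|\nabla\log w|\le C,\qquad |\beta|\le\bar\kappa:=r\kappa\le1.$$

We call a smooth diffusion with these properties *regular*. The next lemma is essentially due to Bauman and to Fabes and Stroock.

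**Lemma 2.** *For a regular diffusion there is $q=q(d,M)\in(0,1)$ such that, for all balls $B$ of radius at most $1/\bar\kappa$, all $E\subset B$ and all functions $F$,*

$$w(3B)\le Cw(B),\qquad \frac{w(E)}{w(B)}\le C\Big(\frac{|E|}{|B|}\Big)^\theta,\qquad \langle|F|^q\rangle_B^{1/q}\le C\langle|F|\rangle_{B,w}.$$

The exponent $q$ may be too small to yield a weighted Poincaré inequality for general functions. Solutions, however, satisfy a Poincaré inequality with every positive exponent.

**Lemma 3.** *Let $v\in C^2(\bar B_{4R})$ solve $\alpha:\nabla^2v=0$. For every $q\in(0,1]$,*

$$\operatorname{osc}_{B_R}v\le C_qR\,\langle|\nabla v|^q\rangle_{B_{4R}}^{1/q}.$$

Together, these lemmas give higher integrability of $\nabla v$ with respect to $w$. This leads to the main analytic estimate.

**Theorem 1.** *For a regular diffusion, every smooth $u$ and $1\le R\le c/\bar\kappa$,*

$$\|\nabla^2u\|_{L^2(w)}\le C(R^{-\theta}+R\bar\kappa)\|\nabla u\|_{L^2(w)}+CR\,\|Lu\|_{L^2(w)}. \tag{7}$$

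We return to step units, with norms taken in $L^2(m_r)$.

**Corollary 1.** *Let $C\le\tau\le(r\kappa)^{-2}$, and let $S$ be the average of $P_t$ over $t\in[\tau r^2,2\tau r^2]$. For $f\in C_c^\infty$ and $u_t=P_tSf$,*

$$r^2\int_0^\infty\big(\|\nabla^2u_t\|+\kappa\|\nabla u_t\|\big)^2dt\le C\tau^{-\theta}\|f\|^2.$$

*Moreover, $\|P_t(S-I)\|^2\le C\tau r^2/t$.*

### 3.3 Comparison of the Semigroups

By (4), the one-step error integrates to zero against $m$. It therefore sees only the local oscillation of the density of the chain relative to $m$. That oscillation is controlled by the decay of the $L^2(m)$ norm, provided the following overlap condition holds.

**(O$_r$)** There is an integer $N\le Cr^2$ such that $\|Q^N(x,\cdot)-Q^N(x',\cdot)\|_{\rm TV}\le1-c$ whenever $|x-x'|\le r$.

**Lemma 4.** *Suppose that (O$_r$) holds. For all $n\ge1$,*

$$\|Q^n\Phi-\Phi P_n\|_{L^2(m_r)\to L^2(m)}\le C\big(r^2/n+r^2\kappa^2\big)^\theta. \tag{8}$$

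*Moreover, if $g_0\in L^2(m)$ and $g_n=(Q^*)^ng_0$, with adjoints taken in these spaces, then*

$$\|g_n\|\le\|\Phi^*g_n\|+C(r^2/n)^{1/4}\|g_0\|. \tag{9}$$

### 3.4 Local Limit Theorem

Assumption 1 gives (O$_r$) for bounded $r$. We first use Lemma 4 with $r=1$ to treat deterministic starting points. The resulting estimate gives overlap at all larger scales.

**Lemma 5.** *Condition (O$_r$) holds uniformly for $1\le r\le1/\kappa$. For every $x$ and $r^2\le n\le\kappa^{-2}$,*

$$\|Q^n(x,\cdot)*\phi_r-P_n(x,\cdot)\|_{\rm TV}\le C(r^2/n)^\theta. \tag{10}$$

### 3.5 Final Result

**Theorem 2 (Paths).** *Let Assumption 1 hold with $\gamma=0$ and $b_0=M$, and let $\sqrt\eta\le\rho\le1/M$. There are smooth, $C/\rho$-Lipschitz coefficients with $|\bar b|\le M$ and $cI\le\bar a\le CI$ that have the following property. For every $x_0$ and $T\ge1$, the chain and the solution of $dZ_t=\bar b(Z_t)dt+\sqrt{\bar a(Z_t)}\,dW_t$, both started at $x_0$, can be coupled so that*

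$$\Big(\mathbb E\max_{k\eta\le T}|X_k-Z_{k\eta}|^2\Big)^{1/2}\le CT^{5/4}\rho^\theta.$$

*If the chain has an invariant measure $m$, one can take the coefficients in (6).*

**Theorem 3 (All times).** *Let Assumption 1 hold with $\gamma\in[0,1]$, and let $m$ be an invariant probability measure. Let $Z$ solve (6) with $\rho=r\ell$ and $1\le r\le1/\kappa$. For all $k\ge1$,*

$$\|\mathcal L(X_k+\rho G)-\mathcal L(Z_{k\eta})\|_{\rm TV}\le CH\big(r^2/k+r^2\kappa^2\big)^\theta$$

*in each of the following cases:*

*(a) $X_0\sim gm$, $Z_0\sim(gm)*\phi_\rho$, and $H=\|g\|_{L^2(m)}$;*

*(b) $X_0=Z_0=x_0$ and $H=m\big(B(x_0,\eta^\gamma/b_0)\big)^{-1/2}$.*

*In case (a), with $r=1$ and $b_0=M$, we also have*

$$\sup_{k\ge0}\mathcal W_2^2\big(\mathcal L(X_k),\mathcal L(Z_{k\eta})\big)\le CH\Big(1+\int|x|^4dm\Big)^{1/2}\eta^{\theta(1-\gamma)}.$$

The small parameter $\kappa$ is the ratio of drift to noise in one step. For $\gamma=1$, the total variation bound is thus informative when the gradient is small compared with its noise.

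**Theorem 4 (Criterion).** *Let a sequence of chains satisfy Assumption 1 with $\gamma=0$, $b_0=M$ and $\eta_j\to0$. Denote their coefficients by $b^j,a^j$, and let $m^j$ be invariant measures with $m^j(B(0,1))=1$. The triples $(m^j,b^jm^j,a^jm^j)$ are vaguely precompact.*

*(a) If the triples converge, their limit has the form $(m,b^*m,a^*m)$ with $m$ equivalent to Lebesgue measure. From every starting point, the linearly interpolated chains converge in law to a weak solution of the SDE with coefficients $(b^*,a^*)$. This solution depends only on the limiting triple and the starting point.*

*(b) Let $(b,a)$ be bounded, measurable and uniformly elliptic, and suppose that (2) has a unique weak solution from $x_0$. The chains started at $x_0$ converge to it if and only if every limiting triple satisfies $(b^*,a^*)=(b,a)$ almost everywhere.*

Part (a) applies even when the limiting SDE has many solutions. The invariant measure then determines which solution the chains select.

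## 4 Conclusion

An elliptic Ito chain needs no regularity in the state variable to be close to a diffusion. Its small-scale structure affects the large-scale law only through the local averages (3).

The exponent $\theta$ is not explicit and we do not track its dependence on the dimension. For Lipschitz coefficients at fixed temperature, we therefore do not improve the known rates. We also require bounded drift and sub-Gaussian noise with an absolutely continuous component. Finding the optimal exponent remains open.

## Appendix A. Preliminaries

We use interior Schauder and $W^{2,2}$ estimates on unit balls, together with the following published results. Statements 1–3 concern a regular diffusion and a ball $B$ of radius $R\le K/\bar\kappa$, with exit time $\tau_B$. Their constants may depend on the fixed number $K$.

**Statement 1** (Aleksandrov's estimate; Krylov, 1980). For $E\subset B$,
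$$\mathbb E_y\int_0^{\tau_B}\mathbf 1_E(Z_t)\,dt\le CR|E|^{1/d}.$$
We also use the elementary bounds $\mathbb P_y(\tau_B>t)\le Ce^{-ct/R^2}$ and, for $y\in\frac12B$, $\mathbb E_y\min(\tau_B,R^2)\ge cR^2$.

**Statement 2** (Krylov & Safonov, 1980). If $|x-y|\le KR$, $s\ge R^2/K$ and $s+R^2/K\le t\le KR^2$, then $P_s(x,\cdot)\le CP_t(y,\cdot)$. For all $x,y$ and $s,t\ge R^2$,
$$\|P_s(x,\cdot)-P_t(y,\cdot)\|_{\rm TV}\le C\big((|x-y|+|s-t|^{1/2})/R\big)^\theta.$$
Bounded solutions of $\alpha:\nabla^2v=0$ satisfy the corresponding interior Hölder estimate at every scale.

**Statement 3** (Lin, 1986; Caffarelli & Cabré, 1995, Chapter 7). If $\alpha:\nabla^2v=0$ in $2B$, then
$$\big|\{x\in B:|\nabla^2v|>tR^{-2}\operatorname{osc}_{2B}v\}\big|\le Ct^{-\theta}|B|.$$

**Statement 4** (Coifman & Fefferman, 1974). Suppose that, on all balls $B$ inside a sufficiently large fixed dilate of $B_0$, the weight $w$ is doubling and $|E|\le\delta|B|$ implies $w(E)\le(1-c)w(B)$ for $E\subset B$. Then the last two inequalities of Lemma 2 hold on $B_0$, with constants depending only on these data and $d$.

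**Statement 5** (Gehring's lemma for doubling measures; see Zatorska-Goldstein, 2005). Let $w$ be doubling and $F\ge0$. If $\langle F^2\rangle_{B,w}^{1/2}\le C\langle F\rangle_{8B,w}$ whenever $8B\subset B_0$, then
$$\langle F^p\rangle_{\frac12B_0,w}^{1/p}\le C'\langle F^2\rangle_{B_0,w}^{1/2}.$$
Here $p>2$ and $C'$ depend only on $d$, $C$ and the doubling constant.

**Statement 6** (Krylov, 1980, Chapter 2; Krylov & Safonov, 1980). If smooth, uniformly bounded and uniformly elliptic coefficients converge almost everywhere, every limit in law of the diffusions is a weak solution of the limiting SDE. Such a solution spends positive expected time in every set of positive Lebesgue measure.

Finally, the exponential martingale inequality gives, for $n\le K\kappa^{-2}$,

$$\mathbb P_x\Big(\max_{k\le n}|Y_k-x|>t\sqrt n\Big)\le Ce^{-ct^2}. \tag{11}$$

The same bound holds for the diffusion in step units.

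## Appendix B. Missing Proofs

### B.1 Proofs of Lemmas 1–3

**Proof of Lemma 2.** Let $B=B(x,R)$ with $R\le K/\bar\kappa$. We have $P_{cR^2}(x,B)\ge1/2$, so Statement 2 gives $P_{R^2}(y,B)\ge c$ for $y\in3B$. Integrating against $w$ proves doubling.

Let $E\subset B$ and $|E|\le\delta|B|$ with $\delta$ small. By Statement 1,
$$\int_0^{R^2}P_t(y,B\setminus E)\,dt\ge cR^2\qquad\text{for }y\in\tfrac12B.$$
Invariance and doubling give $w(B\setminus E)\ge cw(\frac12B)\ge c'w(B)$. Apply Statement 4. ∎

**Proof of Lemma 1.** Iterating the ellipticity condition gives, for every fixed $K$, an integer $k_K$ with

$$Q^{k_K}(x,\cdot)\ge c_K\,\mathrm{Leb}\quad\text{on }B(x,2K). \tag{12}$$

By invariance,

$$m\ge c_KV(y,K)\,\mathrm{Leb}\quad\text{on }B(y,K). \tag{13}$$

Chaining overlapping balls proves (a) for $r\le8d$.

Next we show that (a) implies (b) and (c) at the same scale. Put $\psi(x,y)=r^{-d}e^{-c|x-y|^2/r^2}$ with $c$ small. The inequality $|y-x|^2\le2|y-x-sz|^2+2|z|^2$, the sub-Gaussian bound and (a) give

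$$|\nabla_y^jA_r(x,y)|+|\nabla^j\phi_r(y-x)|\le C_jr^{-j}\psi(x,y),\qquad \int\psi(x,y)\,m(dx)\asymp\frac{V(y,r)}{r^d}\asymp m_r(y). \tag{14}$$

Ellipticity gives $A_r(x,y)\ge cr^{-d}I$ for $|x-y|\le r$. This proves (b). Applying the mean value theorem to $\phi_r(y-x-sz)$ in the same way gives the comparison with (3) stated after (6).

For $f\in C_c^\infty$, the function $u=P_tf$ and its derivatives have Gaussian decay, locally uniformly in $t$. We may therefore integrate (5) against $m$. The result is $\int Lu\,m_r=0$, which proves (c).

In particular, the diffusion with $r=1$ is regular. By Lemma 2, $m_1$ is doubling up to radius $1/\kappa$. By (14) and Fubini's theorem,
$$V(x,r)\le Cm_1(B(x,r+1)),\qquad m_1(B(y,s))\le CV(y,s+1).$$
Take $s=r/(8d)$ and chain overlapping balls. This proves (a) for $8d\le r\le1/\kappa$. ∎

**Proof of Lemma 3.** We first prove that, for every $\epsilon>0$,
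$$\operatorname{osc}_{B_1}v\le\epsilon\operatorname{osc}_{B_2}v+C_{\epsilon,q}\|\nabla v\|_{L^q(B_2)}.$$
We use sup-convolutions and contact sets, as in Caffarelli & Cabré (1995). Normalize $\operatorname{osc}_{B_2}v=1$. For $K\ge16$ and $y\in\bar B_1$, put
$$v^K(y)=\max_{x\in\bar B_2}\big(v(x)-K|x-y|^2\big).$$
Every maximizer satisfies $|x-y|\le K^{-1/2}$. The Hölder estimate thus gives $0\le v^K-v\le CK^{-\theta}$. The function $v^K$ is Lipschitz, and at almost every $y$,
$$\nabla v^K(y)=2K(x-y)=\nabla v(x),\qquad |\nabla v^K(y)|\le2\sqrt K.$$

On the compact set of maximizers we have $\nabla^2v\le2KI$. The equation then forces $|\nabla^2v|\le CK$ there. The map $x\mapsto x-\nabla v(x)/(2K)$ sends this set onto $\bar B_1$ with Jacobian at most $C$. By the area formula,
$$\int_{B_1}|\nabla v^K|^q\le C\int_{B_2}|\nabla v|^q.$$
Morrey's inequality and the bound on $|\nabla v^K|$ give
$$\operatorname{osc}_{B_1}v^K\le C\|\nabla v^K\|_{L^{d+1}(B_1)}\le C_K\|\nabla v\|_{L^q(B_2)}^{q/(d+1)}.$$
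Choosing $K$ large and using Young's inequality proves the claim.

To remove the $\epsilon$-term, take $R=1$ and $k=d/q-1$, and set
$$\Omega=\sup\{s^k\operatorname{osc}_{B(x,s)}v:\ B(x,4s)\subset B_4\}<\infty.$$
Divide any segment in $B(x,2s)$ into eight equal pieces. Each lies in an admissible ball of radius $s/2$, so $s^k\operatorname{osc}_{B(x,2s)}v\le2^{k+3}\Omega$. The rescaled claim yields
$$\Omega\le2^{k+3}\epsilon\,\Omega+C_{\epsilon,q}\|\nabla v\|_{L^q(B_4)}.$$
Take $\epsilon=2^{-k-4}$. ∎

### B.2 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** *Step 1: solutions.* Let $\alpha:\nabla^2v=0$ in $B_{8R}$ and put $\Gamma^2=\langle|\nabla v|^2\rangle_{B_{8R},w}$. We claim that

$$\langle|\nabla^2v|^2\rangle_{B_R,w}\le CR^{-\theta}\Gamma^2. \tag{15}$$

Let $B$ have radius $s$, with $8B\subset B_{8R}$, and let $\zeta$ be a cutoff between $B$ and $2B$. Subtract a constant so that $|v|\le\operatorname{osc}_{2B}v$ on $2B$. Invariance gives $\int L(\zeta^2v^2)w=0$, where
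$$L(\zeta^2v^2)=\zeta^2\big(\alpha\nabla v\cdot\nabla v+2v\,\beta\cdot\nabla v\big)+4\zeta v\,\alpha\nabla\zeta\cdot\nabla v+v^2L(\zeta^2).$$
Use Young's inequality and $s\bar\kappa\le1$, followed by Lemmas 3 and 2:
$$\langle|\nabla v|^2\rangle_{B,w}^{1/2}\le\frac Cs\operatorname{osc}_{2B}v\le C\langle|\nabla v|^q\rangle_{8B}^{1/q}\le C\langle|\nabla v|\rangle_{8B,w}.$$
By Statement 5, $\langle|\nabla v|^p\rangle_{B_{4R},w}\le C\Gamma^p$ for some $p>2$.

The Schauder estimate gives $|\nabla^2v(x)|^p\le C\int_{B(x,1)}|\nabla v|^p$. Since $w$ varies by a bounded factor on unit balls, it follows that
$$\langle|\nabla^2v|^p\rangle_{B_R,w}\le C\Gamma^p.$$

We have also shown that $\operatorname{osc}_{B_{2R}}v\le CR\Gamma$. By Statement 3 and Lemma 2, the set $E=\{x\in B_R:|\nabla^2v|>\Gamma R^{-1/2}\}$ satisfies $w(E)\le CR^{-\theta}w(B_R)$. Hölder's inequality gives
$$\langle|\nabla^2v|^2\rangle_{B_R,w}\le\Gamma^2/R+C\Gamma^2\big(w(E)/w(B_R)\big)^{1-2/p},$$
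which proves (15).

*Step 2: general functions.* On $B'=B_{8R}$, solve $\alpha:\nabla^2v=0$ with boundary values $u$, and put $h=u-v$. In this step, unmarked norms are in $L^2(B',w)$.

Let $P'_t$ be the semigroup killed outside $B'$. By Cauchy–Schwarz,
$$|P'_tF(y)|^2\le\mathbb P_y(\tau_{B'}>t)\,P_t(F^2\mathbf 1_{B'})(y).$$
Invariance gives $\|P_t'\|\le Ce^{-ct/R^2}$. Since $h=-\int_0^\infty P'_tLh\,dt$, we get $\|h\|\le CR^2\|Lh\|$.

Both $h^2$ and its gradient vanish on $\partial B'$, so $\int_{B'}L(h^2)w=0$. Hence
$$\|\nabla h\|^2\le C\|h\|\|Lh\|\le CR^2\|Lh\|^2.$$
Now $Lh=Lu-\beta\cdot\nabla u+\beta\cdot\nabla h$. For $R\bar\kappa\le c$ the last term can be absorbed, and
$$\|\nabla h\|+\|Lh\|\le CR\big(\|Lu\|+\bar\kappa\|\nabla u\|\big).$$
The $W^{2,2}$ estimate on unit balls bounds $\|\nabla^2h\|_{L^2(B_R,w)}$ by a constant times the left side. Combine this with (15) and $\|\nabla v\|\le\|\nabla u\|+\|\nabla h\|$. Finally, square and sum over a covering by balls $B_R$ whose eightfold dilates have bounded overlap. ∎

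**Proof of Corollary 1.** Rescale so that $r=1$. For $s\in[\tau,3\tau]$, Statement 2 gives $P_s(x,\cdot)\le CP_{4\tau}(x,\cdot)$. By Jensen's inequality,
$$|P_sf-P_{4\tau}f|^2\le C\big(P_{4\tau}f^2-(P_{4\tau}f)^2\big).$$
Integrate against $w$, replace $f$ by $P_tf$, and integrate in $t$. The right side telescopes. Thus, for $0\le\sigma\le2\tau$,

$$\int_0^\infty\|P_{t+\tau}(P_\sigma-I)f\|^2dt\le C\tau\|f\|^2. \tag{16}$$

The integrand is nonincreasing in $t$, which proves the second assertion.

Since $LS=\tau^{-1}P_\tau(P_\tau-I)$, (16) also gives $\int_0^\infty\|Lu_t\|^2dt\le C\tau^{-1}\|f\|^2$. The energy identity
$$-\frac d{dt}\|u_t\|^2=\int\alpha\nabla u_t\cdot\nabla u_t\,w$$
gives $\int_0^\infty\|\nabla u_t\|^2dt\le C\|f\|^2$. Apply (7) with $R=\tau^{1/4}$ and use $\bar\kappa^2\le1/\tau$. ∎

### B.3 Proof of Lemma 4

Write $(\cdot,\cdot)$ for the inner product of $L^2(m)$. The operators $Q$, $P_t$ and $\Phi$ are contractions.

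*Step 1: local oscillation.* Choose Borel versions of the $g_k$ and put
$$e_k(x)=\int\big(g_k(x)-g_{k+N}(y)\big)^2Q^N(x,dy),\qquad D_k=\int e_k\,dm=\|g_k\|^2-\|g_{k+N}\|^2.$$
Then $\sum_kD_k\le Cr^2\|g_0\|^2$. Integrating against the common part of the two laws in (O$_r$) gives
$$\big(g_k(x)-g_k(x')\big)^2\le C\big(e_k(x)+e_k(x')\big)\qquad\text{for }|x-x'|\le r.$$

Partition $\mathbb R^d$ into cubes of diameter $r/2$, and let $\hat g_k$ equal the $m$-average of $g_k$ on each cube. The last inequality gives $\|g_k-\hat g_k\|^2\le CD_k$. It also bounds the squared difference of $\hat g_k$ on adjacent cubes by $C$ times the sum of the averages of $e_k$ over them.

For two cubes $U,U'$, put $j=1+\operatorname{dist}(U,U')/r$ and join them by at most $Cj$ adjacent cubes. Lemma 1(a) gives
$$m(U)\big(\hat g_k|_U-\hat g_k|_{U'}\big)^2\le Ce^{Cj}\int_{\operatorname{dist}(x,U)\le Cjr}e_k\,dm.$$
We can sum this with weights $e^{-cj^2}$. Using (11), we obtain

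$$\int\big(g_k(x)-\hat g_k(y)\big)^2\,\Psi(dx,dy)\le CD_k \tag{17}$$

both for $\Psi=\psi(x,y)\,m(dx)\,dy$ and for $\Psi=m(dx)\,Q^N(x,dy)$.

*Step 2: consequences.* Suppose that $|K(x,y)|\le C\psi(x,y)$ and $\int K(x,y)\,m(dx)=0$ for all $y$. Subtract $\hat g_k(y)$ and use Cauchy–Schwarz, (14) and (17):

$$\Big|\iint g_k(x)K(x,y)F(y)\,m(dx)\,dy\Big|\le C\sqrt{D_k}\,\|F\|_{L^2(m_r)}. \tag{18}$$

The second choice of $\Psi$ has second marginal $m$. With the definition of $D_k$, it gives $\|\hat g_k-g_{k+N}\|^2\le CD_k$, and hence $\|g_k-g_{k+N}\|^2\le CD_k$. The left side is nonincreasing in $k$, so at $k=n$ it is at most $Cr^2\|g_0\|^2/n$. Therefore

$$D_n\le2\|g_0\|\,\|g_n-g_{n+N}\|\le C(r^2/n)^{1/2}\|g_0\|^2. \tag{19}$$

Conditional expectation minimizes mean square error, so
$$\|g_n\|^2-\|\Phi^*g_n\|^2\le\iint\phi_r(y-x)\big(g_n(x)-\hat g_n(y)\big)^2m(dx)\,dy\le CD_n.$$
This proves (9).

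*Step 3: interpolation.* Take $f\in C_c^\infty$, take $S$ from Corollary 1, and put $v_t=P_{n-t}Sf$. For $0\le s\le1$,
$$\frac d{ds}\big((1-s)g_k+sg_{k+1},\Phi v_{k+s}\big)=\big(g_k,[(Q-I)\Phi-\Phi L]v_{k+s}\big)-s\big(g_k,(Q-I)\Phi Lv_{k+s}\big).$$
By (5), the right side involves the three kernels
$$\tfrac12\big(A_r(x,y)-\phi_r(y-x)\alpha_r(y)\big),\qquad \kappa^{-1}\phi_r(y-x)\big(\bar z(x)-\beta_r(y)\big),$$
$$\int\phi_r(y-x-z)\,q_x(dz)-\phi_r(y-x).$$
They act on $\nabla^2v$, $\kappa\nabla v$ and $Lv$, respectively. Each is bounded by $C\psi$. Each integrates to zero against $m(dx)$: the first two by (4), and the third by invariance.

By (18), the derivative is at most $C\sqrt{D_k}\,(\|\nabla^2v_{k+s}\|+\kappa\|\nabla v_{k+s}\|)$ in absolute value. Integrate in $s$, sum over $k<n$, and use Cauchy–Schwarz and Corollary 1:
$$\big|\big(g_0,(Q^n\Phi-\Phi P_n)Sf\big)\big|\le C\tau^{-\theta}\|g_0\|\|f\|.$$

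*Step 4: removing $S$.* We have $(S-I)f=Lh$, where $h$ is the average of $\int_0^tP_sf\,ds$ over $t\in[\tau r^2,2\tau r^2]$. Thus $\|h\|\le2\tau r^2\|f\|$.

After integration by parts, $\Phi L$ has a kernel bounded by $Cr^{-2}\psi$. By Lemma 1(c), this kernel integrates to zero against $m(dx)$. Hence (18) and (19) give
$$|(g_n,\Phi(S-I)f)|\le C\tau(r^2/n)^{1/4}\|g_0\|\|f\|.$$
Together with Step 3 and Corollary 1, this yields
$$\|Q^n\Phi-\Phi P_n\|\le C\big[\tau^{-\theta}+\tau(r^2/n)^{1/4}+(\tau r^2/n)^{1/2}\big].$$
Choose $\tau=\min\{(n/r^2)^{1/8},(r\kappa)^{-2}\}$. If this is below the constant required in Corollary 1, then (8) is trivial. ∎

### B.4 Proof of Lemma 5

Let $\nu_x$ be the uniform law on $B(x,\lambda)$, and write $\mu_n=\nu_xQ^n=g_nm$. By (13), $\|g_0\|^2\le C/V(x,1)$.

*Step 1: spreading.* We claim that

$$\|g_n\|^2\le C/V(x,\sqrt n)\qquad\text{for }1\le n\le\kappa^{-2}. \tag{20}$$

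In this step take $r=1$, for which (O$_r$) follows from (12). Applying Lemma 4 with initial density $g_n$ gives
$$\|g_{2n}\|\le\|P_n^*\Phi^*g_n\|+Cn^{-\theta}\|g_n\|.$$
Average the inequality $P_n(y,\cdot)\le CP_{2n}(y',\cdot)$ over $y'\in B(y,\sqrt n)$ with weight $m_1$. Invariance gives $P_n(y,\cdot)\le Cm_1/V(y,\sqrt n)$. By Lemma 1(a) and (11), the probability density $P_n^*\Phi^*g_n$ is therefore at most
$$C\,\mathbb E\big[1/V(Y_n+G,\sqrt n)\big]\le C/V(x,\sqrt n).$$
Thus $s_n=V(x,\sqrt n)^{1/2}\|g_n\|$ satisfies $s_1\le C$ and $s_{2n}\le C+Cn^{-\theta}s_n$. It is bounded along powers of two. Monotonicity of $\|g_n\|$ and doubling give (20).

*Step 2: approximation from $\nu_x$.* Let $r$ satisfy (O$_r$). Take integers $k,k'$ with $r^2\le k\le\kappa^{-2}$ and $k\le k'\le2k$. On $B(x,K\sqrt k)$ use Cauchy–Schwarz, (8) and (20). Outside this ball use (11). We obtain
$$\|\mu_{k+k'}*\phi_r-(\mu_k*\phi_r)P_{k'}\|_{\rm TV}\le Ce^{CK}(r^2/k)^\theta+Ce^{-cK^2}.$$
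With $K=1+c\log(k/r^2)$ and $c$ small, this is at most $C(r^2/k)^\theta$ for a smaller $\theta$.

We may assume $36r^2\le n\le\kappa^{-2}$. Put $n_j=\lfloor n/2^j\rfloor$, and let $J$ be the largest index with $n_J\ge r\sqrt n$. Then $n_J\le3r\sqrt n\le n/2$. Summing the preceding estimate over the intervals $[n_{j+1},n_j]$ gives
$$\|\mu_n*\phi_r-(\mu_{n_J}*\phi_r)P_{n-n_J}\|_{\rm TV}\le C(r^2/n_J)^\theta.$$
By Statement 2 and (11), the second measure is within $C(n_J/n)^\theta$ of $P_n(x,\cdot)$. Hence

$$\|(\nu_xQ^n)*\phi_r-P_n(x,\cdot)\|_{\rm TV}\le C(r^2/n)^\theta. \tag{21}$$

*Step 3: a deterministic start.* Since $Q(y,\cdot)\ge c\nu_y$, we can realize each step by tossing an independent coin with success probability $c$ and sampling from $\nu_y$ on success. Let $\sigma$ be the first success. It is geometric, and Cauchy–Schwarz gives
$$\mathbb E|Y_{\sigma-1}-x|\le C\sum_k\mathbb P(\sigma>k)^{1/2}\le C.$$
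Given $\sigma\le n/2$ and $Y_{\sigma-1}=y$, the law of $Y_n$ is $\nu_yQ^{n-\sigma}$. Apply (21), and compare $P_{n-\sigma}(y,\cdot)$ with $P_n(x,\cdot)$ by Statement 2. Averaging proves (10) whenever (O$_r$) holds.

*Step 4: overlap at every scale.* For bounded $r$, use (12). For large $r\le1/\kappa$, put $n=\lfloor r^2\rfloor$ and take $|x-x'|\le r$. Consider the diffusion at resolution one, for which (10) is now proved. By Statement 2, its laws at time $n$ from $x$ and $x'$ both dominate $cP_{n/2}(x,\cdot)$.

By (10), $Q^n(x,\cdot)*\phi_1$ and $Q^n(x',\cdot)*\phi_1$ therefore share mass at least $c/2$. The two chains can thus be coupled to lie within a fixed distance at time $n$ with probability at least $c/4$. By (12), they can then be made to meet with probability bounded below after a fixed number of further steps. This proves (O$_r$) uniformly in $r$. ∎

### B.5 Proofs of Theorems 2–4

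**Proof of Theorem 2.** First suppose that $m$ exists. Under any coupling, the $L^4$ norm of the maximal distance is at most $CT$. We may therefore assume that $\rho$ is small.

Divide time into blocks of $p$ steps, where $r^2\le p\le\kappa^{-2}$. Given the past, maximally couple $X_{(j+1)p}+\rho G_{j+1}$ with $Z_{(j+1)p\eta}$. Then sample the chain segment together with $G_{j+1}$, and the diffusion segment, from their conditional laws. Both processes have the correct law.

If the preceding coupling succeeded, the block starts at distance $\rho|G_j|$. By (10) and Statement 2, the probability of a first failure in any given block is at most $C(r^2/p)^\theta$.

For this $\theta$, choose $\delta=\rho^{\theta/2}$ and $p=\lceil\delta/\eta\rceil$. The total probability of failure is at most
$$C(T/\delta)(\rho^2/\delta)^\theta\le CT\rho^\theta.$$
Failure thus contributes at most $CT(T\rho^\theta)^{1/4}$ to the $L^2$ error.

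In the absence of failure, the distance within a block is bounded by $\rho|G_j|$ plus the oscillations of the two segments. This sum has $L^4$ norm at most $C\sqrt\delta$. Its maximum over all blocks has $L^4$ norm at most $C(T\delta)^{1/4}$. This proves the bound.

For a general chain, replace $b$ by $-Mx/|x|$ outside $B(0,R)$. Balls are small sets by (12), and the one-step drift of $|x|^2$ is at most $-1$ outside a large ball. By Foster's criterion (Meyn & Tweedie, 1993), the modified chain has an invariant probability measure.

By Lemma 1, its renormalized coefficients converge locally smoothly along a sequence $R\to\infty$. For each fixed $x_0$ and $T$, the modified chains and their diffusions then converge in law. Lower semicontinuity of $\mathcal W_2$ preserves the bound. ∎

**Proof of Theorem 3.** In case (a), (8) bounds the difference of the two densities in $L^2(m_r)$. Since $m_r$ is a probability measure, it also bounds total variation.

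For (b), work in step units. Times $k\le\kappa^{-2}$ are covered by (10). For larger $k$, start from $\nu_x$ and put $k_0=\lfloor\kappa^{-2}/2\rfloor$. Apply (21) at time $k_0$, and then (8) and (20) over the remaining time. The error is at most $CV(x,1/\kappa)^{-1/2}(r\kappa)^{2\theta}$.

Pass to a deterministic start as in Step 3 of Section B.4. The volume factor remains bounded on average, by Lemma 1(a) and a truncation to $\{|Y_{\sigma-1}-x|\le1/\kappa\}$, whose complement has probability at most $C\kappa$. Finally, $\ell/\kappa=\eta^\gamma/b_0$.

For the Wasserstein estimate at $k>1/\kappa$, use
$$\mathcal W_2^2(\mu,\nu)\le2\int|y|^2\,|\mu-\nu|(dy),$$
followed by Cauchy–Schwarz and (8). Removing the Gaussian smoothing costs $C\ell^2$. For $k\le1/\kappa$, couple the starting points by $Z_0=X_0+\ell G$. The mean squared distance is then at most $C\ell^2(k+1)\le C\kappa$. ∎

**Proof of Theorem 4.** Lemma 1(a) gives $m^j(B(x,1))\le Ce^{C|x|}$. This proves precompactness. Since the coefficients are uniformly bounded and elliptic, every limit has the form $(m,b^*m,a^*m)$ with the same bounds, and $m\ne0$.

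(a) Fix $\rho$. By the growth bound and the comparison of (6) with (3), the renormalized coefficients converge locally uniformly to
$$b^*_\rho=\frac{(b^*m)*\phi_\rho}{m*\phi_\rho},\qquad a^*_\rho=\frac{(a^*m)*\phi_\rho}{m*\phi_\rho}.$$
They are uniformly Lipschitz, so the corresponding diffusions converge to the diffusion $Z^\rho$ with these coefficients. In the uniform metric on $[0,T]$, Theorem 2 gives
$$\limsup_j\mathcal W_2\big(\mathcal L(X^j),\mathcal L(Z^\rho)\big)\le C_T\rho^\theta.$$
The laws of the chains are therefore Cauchy. Their limit is $\lim_{\rho\to0}\mathcal L(Z^\rho)$, which is determined by the triple and the starting point.

The densities $m*\phi_\rho$ inherit the inequalities of Lemma 2, uniformly in $\rho$, on balls of radius $1/M$. The second inequality gives local uniform integrability. The third, applied to $F=w^{-1/(1-q)}$, bounds a negative moment. Thus $m$ has a density that is positive almost everywhere. Consequently $(b^*_\rho,a^*_\rho)\to(b^*,a^*)$ almost everywhere, and Statement 6 identifies the limit as a weak solution.

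(b) Sufficiency follows from (a), precompactness and uniqueness. Conversely, suppose that the chains converge to the solution of (2). By (a), this law also solves the martingale problem for the coefficients $(b^*,a^*)$ of any limiting triple. The two pairs of coefficients therefore agree along the path, $dt\otimes d\mathbb P$-almost everywhere. By Statement 6, they agree Lebesgue-almost everywhere. ∎
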